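# The Price of Revocation in Two-stage Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the LP of a deterministic covering problem can always be rounded within a factor $\alpha$, its two-stage version with recourse can be rounded within $2\alpha$. We ask what replaces this theorem when first-stage purchases can be revoked. Let $\sigma$ be the non-refundable fraction of the price, $\lambda$ the inflation factor, and $\mu=\min\{\lambda,1/\sigma\}\ge2$. For every set system with hereditary integrality gap at most $\alpha$, we show that the LP with revocation has integrality gap $O(\alpha^4(\alpha+\log\mu))$, whatever the numbers of elements and scenarios. For explicitly listed scenarios, this ratio is attained in expectation by a polynomial-time algorithm that calls an $\alpha$-rounding algorithm for the deterministic problem. For large $\mu$ we also construct instances with gap $\Omega(\alpha\log\mu)$. Thus for each fixed $\alpha$ the worst-case gap is $\Theta(\log\mu)$, even when the deterministic LP is integral.

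## 1 Introduction

### 1.1 Two-stage covering with recourse

In two-stage set cover we buy some sets knowing only a distribution over scenarios. When the scenario is revealed, we complete a cover of it at inflated prices. Shmoys and Swamy [13] showed that this problem inherits the LP guarantee of its deterministic version.

To state their result, say that a set system has *hereditary gap* at most $\alpha\ge1$ if, for every set $A$ of elements and all nonnegative weights, some cover of $A$ costs at most $\alpha$ times the cheapest fractional cover of $A$. An *$\alpha$-rounding algorithm* finds such a cover in polynomial time. Totally unimodular and balanced incidence matrices have $\alpha=1$. Covering points by disks in the plane has $\alpha=O(1)$ [5]. The rounding of [13] gives the ratio $2\alpha$ for the recourse problem.

Jiang [9] introduced revocation, in which a first-stage purchase can be returned for a fraction $1-\sigma$ of its price. His bounds for set cover include $(1+o(1))\ln n$ for $n$ elements, and $b$ when each element lies in at most $b$ sets. Both extend ideas of Srinivasan [14]. His general reduction ignores the option to revoke, and together with [13] it gives $2\alpha/\sigma$. Buying nothing in the first stage gives $\alpha\lambda$. For constant $\alpha$ and unbounded frequency, we know of no earlier general bound better than $O(\min\{\lambda,1/\sigma,\log n\})$.

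### 1.2 Our question

We use the equivalent reservation form of the model from [9], and we let its parameters depend on the set.

**Model 1 (Set cover with recourse and revocation).** We are given a finite family $S$ of sets covering a finite ground set. Each $s\in S$ has a weight $w_s\ge0$ and parameters $0<\sigma_s<1<\lambda_s$. We are also given a list of scenarios $A$, which are sets of elements, with probabilities $P_A$. In the first stage, $s$ can be reserved for $\sigma_sw_s$. In the second stage we must cover $A$, paying $(1-\sigma_s)w_s$ for each reserved set we use and $\lambda_sw_s$ for each unreserved one. The goal is to minimize the expected total cost.

Throughout,
$$\mu=\max\Big\{2,\ \max_{s}\min\{\lambda_s,1/\sigma_s\}\Big\}.$$

Our question is this: *if all we know about a covering problem is its hereditary gap, how much can revocation enlarge its integrality gap?*

Jiang points out that the new difficulty is to round two fractional solutions $y\le x$ so that the rounded solutions remain nested. He does this for particular rounding schemes, and suggests that his *double randomized rounding* should apply widely. We will see that nesting cannot in general be had at constant cost, but that double randomized rounding followed by one repair step has the best possible dependence on $\mu$.

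Section 2 sets up the rounding. Section 3 develops the repair step, and Section 4 proves the lower bound.

### 1.3 Our result

1. We prove a nested rounding theorem for set systems with hereditary gap at most $\alpha$ (Theorem 5). Any $x$ can be rounded to a random family with marginals at most $Kx$. For every $y\le x$, this family contains a rounding of $y$ with marginals at most $Ky+\varepsilon x$. Here $K=O(\alpha^4(\alpha+\log(1/\varepsilon)))$.

2. For such systems the LP of Model 1 has integrality gap $O(\alpha^4(\alpha+\log\mu))$. An $\alpha$-rounding algorithm yields a randomized approximation algorithm with this ratio (Theorem 6). For constant $\alpha$, the dependence on $\mu$ drops from linear to logarithmic. The result allows the non-uniform revocation ratios raised in the concluding remarks of [9].

3. For every integer $\alpha\ge1$ and all uniform $\sigma,\lambda$ with $\mu$ large, some instance with hereditary gap at most $\alpha$ has integrality gap $\Omega(\alpha\log\mu)$ (Theorem 9). For $\alpha=1$ its matrix is totally balanced.

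The main tool is Lemma 3, which shows that a small hereditary gap forces a set system to be local. Quasi-uniform sampling [15, 5] goes in the opposite direction, from combinatorial structure to a small gap. Our proof applies the hereditary hypothesis to a random sample. Pálvölgyi [11] does this with a hereditary coloring hypothesis to bound the deterministic weighted gap. Our use of small codegrees is in the spirit of the container method [1, 12]. The lower bound adapts the rectangle construction of Pach and Tardos [10], using priority thresholds as in Chakrabarty, Grant and Könemann [4].

## 2 LP Rounding by Independent Sampling

In this section and the next, the set system has hereditary gap at most $\alpha$. We identify an element $e$ with the family of sets that contain it. Thus $e\subseteq S$, and $T\subseteq S$ covers $e$ when $T\cap e\ne\emptyset$. All vectors are nonnegative. We write $v(X)=\sum_{s\in X}v_s$ and $|v|=v(S)$, and $v|_X$ denotes $v$ with the coordinates outside $X$ set to zero.

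### 2.1 Double randomized rounding

The relaxation of Model 1 is
$$
\begin{aligned}
\min\quad&\sum_s\sigma_sw_sx_s+\sum_AP_A\sum_s\big((1-\sigma_s)w_sy_{A,s}+\lambda_sw_sz_{A,s}\big)\\
\text{s.t.}\quad&y_A(e)+z_A(e)\ge1&&\forall A,\ e\in A,\\
&0\le y_A\le x,\quad z_A\ge0&&\forall A.
\end{aligned}\tag{1}
$$

Fix a rate $K$ and draw independent uniform variables $U_s\in[0,1]$. For every vector $v$, put
$$R(v)=\{s:U_s<Kv_s\}.$$
Then $\Pr[s\in R(v)]\le Kv_s$, and $y\le x$ implies $R(y)\subseteq R(x)$. Reserving $R(x)$ and paying for $R(y_A)$ is the double randomized rounding of [9].

With $K$ slightly above $\ln n$, the sample is likely to cover everything it should. At a rate independent of $n$, each scenario may have missed elements. Covering them by recourse incurs the factor $\lambda$, while reserving a separate repair for each scenario has a cost that can grow with the number of scenarios. We need repairs that all scenarios can share.

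### 2.2 Consequences of a small hereditary gap

Part (a) of the following lemma is the duality argument of Carr and Vempala [3].

**Lemma 1.** *(a) For every vector $v$ there is a random $T\subseteq S$ that covers every $e$ with $v(e)\ge1$ and satisfies $\Pr[s\in T]\le\alpha v_s$ for all $s$.*

*(b) The elements, viewed as subsets of $S$, have VC-dimension less than $4\alpha$.*

*Proof.* (a) Add the nonnegative orthant to the convex hull of the indicator vectors of these covers. If $\alpha v$ were outside the resulting polyhedron, separation would give $w\ge0$ under which every cover costs more than $\alpha\,w\cdot v$. This contradicts the hereditary gap.

(b) Suppose $X\subseteq S$ is shattered and $|X|=d\ge1$. Apply (a) to $v=\mathbf 1_X/\lceil d/2\rceil$. Then $T$ lies in $X$ and meets every $\lceil d/2\rceil$-subset of $X$, so $|T|>d/2$. But $\mathbb E|T|\le2\alpha$. ∎

We use the $\varepsilon$-net theorem in the following form [8, 2]. For a range space of VC-dimension at most $d$ with a probability measure, $O(\eta^{-1}(d\log(2/\eta)+\log(2/\delta)))$ independent draws meet every range of measure at least $\eta$, with probability at least $1-\delta$.

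**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $N\subseteq S$, $v(N)\le\Delta$, $\Delta\ge1$ and $\beta,\delta\in(0,1)$. If*
$$K\ge C_0\beta^{-1}\big(\alpha\log(2\Delta/\beta)+\log(2/\delta)\big),$$
*then with probability at least $1-\delta$, the family $R(v)$ meets $e\cap N$ for every $e$ with $v(e\cap N)\ge\beta$.*

*Proof.* Extend $v|_N/\Delta$ to a probability measure by adding a dummy point. Draw a Poisson number of points from it, with mean $K\Delta$. Each $s\in N$ appears independently with probability $1-\exp(-Kv_s)\le\min\{1,Kv_s\}$, so the sets drawn can be coupled to lie in $R(v)$. There are at least $K\Delta/2$ draws, except with probability $\exp(-K\Delta/8)\le\delta/2$. Now use Lemma 1(b) and the $\varepsilon$-net theorem, with $\eta=\beta/\Delta$ and failure probability $\delta/2$. ∎

## 3 An Improved Rounding

Lemma 2 is useful only on families of bounded mass. We first show that every set has a neighborhood of bounded mass, and that these neighborhoods capture a fixed share of the pairs inside each element of moderate mass. We then use them to repair the sample.

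### 3.1 Neighborhoods

Put $k=\lceil2000\alpha\rceil$ and $c=1/(40k)$.

**Lemma 3.** *Let $x$ be a vector, $M\ge2$ and $0<\theta\le1$. There are families $N(s)\subseteq S$, one for each $s\in S$, and a number $\Delta\ge1$ with $\log\Delta=O(\alpha(\alpha+\log(M/\theta)))$, such that $x(N(s))\le\Delta$ and the following holds. If $x(e)\le M$, and $v\le x$ is supported on $e$ with $|v|\ge\theta$, then*
$$\sum_sv_s\,v(N(s))\ge c|v|^2.\tag{2}$$

*Proof.* Replacing $x,M$ by $x/\theta,M/\theta$ and $v$ by $v/|v|$, we may assume that $\theta=1$ and that $v$ is a probability vector. Call $(e,v)$ *admissible* if $x(e)\le M$ and $v\le x$ is a probability vector supported on $e$. We may assume such pairs exist. Sets with $x_s=0$ or $x_s>M$ lie in the support of no admissible $v$, and we ignore them. Put
$$\rho=\frac1{4\cdot3^kM},\qquad\Gamma=k\Big(\frac{4k}{\rho}\Big)^k,\qquad\Delta=\frac{\Gamma+M}{c}.$$
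Then $\log\Delta=O(k^2+k\log M)$, as required.

**Step 1: minimax.** Let $\mathcal B$ consist of the matrices $B\in[0,1]^{S\times S}$ with $\sum_tB_{st}x_t\le\Gamma+M$ for all $s$. It suffices to find $B\in\mathcal B$ with $v^{\mathsf T}Bv\ge2c$ for all admissible $(e,v)$. Indeed, $N(s)=\{t:B_{st}\ge c\}$ then has mass at most $\Delta$ and satisfies (2).

Apply the minimax theorem to $\mathcal B$ and the convex hull of the matrices $vv^{\mathsf T}$, both of which are compact. It is then enough to fix a finitely supported random admissible pair $(e,v)$ and find $B\in\mathcal B$ with $\mathbb E[v^{\mathsf T}Bv]\ge2c$.

Let $p_s=\mathbb E v_s$. Call the ordered pair $(s,t)$ *close* if
$$s=t\quad\text{or}\quad\mathbb E[v_sv_t]>p_sx_t/\Gamma.$$
Since $\sum_t\mathbb E[v_sv_t]=p_s$, the indicator matrix $B$ of closeness lies in $\mathcal B$. Suppose for a contradiction that $\mathbb E[v^{\mathsf T}Bv]<2c$.

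Draw $(e,v)$, and then draw $s_1,\dots,s_k$ independently from $v$. Discard $s_i$ if $(s_i,s_j)$ or $(s_j,s_i)$ is close for some $j\ne i$. The survivors are distinct and form a family $\tau\subseteq e$. Each index is discarded with probability at most $4kc=0.1$, so
$$\mathbb E|\tau|\ge0.9k,\qquad\Pr[s\in\tau]\le kp_s.\tag{3}$$
Moreover, for every nonempty $J$ not containing $s$,
$$\Pr[J\cup\{s\}\subseteq\tau]\le k^k\,\frac{p_s}{\Gamma}\prod_{t\in J}x_t.\tag{4}$$
To see this, fix $t_0\in J$. The probability is zero if $(s,t_0)$ is close or $|J|\ge k$. Otherwise it is at most $k^{|J|+1}\mathbb E[v_s\prod_{t\in J}v_t]$. Now use $v_t\le x_t$ for $t\ne t_0$, and $\mathbb E[v_sv_{t_0}]\le p_sx_{t_0}/\Gamma$.

**Step 2: covering a sparse sample.** Independently of $(e,v,\tau)$, form $W\subseteq S$ by including each $s$ independently with probability $\pi_s=\rho x_s<1$. Given $W$, apply Lemma 1(a) to $(2/k)\mathbf 1_W$. We obtain a random $T\subseteq W$ that covers every element having at least $k/2$ members in $W$, with
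$$\Pr[s\in T\mid W]\le\eta:=10^{-3}.$$
Put $I=W\setminus T$.

Order $S$ so that $p_s/\pi_s$ is nonincreasing. Let $\omega_s$ record whether $s$ lies outside $W$, in $I$, or in $T$. Define
$$q_s=\Pr[s\in I\mid\omega_t,\ t<s],$$
and call $s$ *bad* if $q_s<\pi_s/2$. This event depends only on the earlier coordinates. We claim that
$$\sum_sp_s\Pr[s\text{ is bad}]\le0.1.\tag{5}$$

Let $\nu$ be the product law giving the three states the probabilities $1-\pi_s$, $(1-\eta)\pi_s$ and $\eta\pi_s$. Fix a prefix $X$ of the order. The probability of an outcome $\omega_X$ is at most the probability of the corresponding outcome of $W\cap X$. Its ratio to $\nu(\omega_X)$ is therefore at most $\eta^{-|T\cap X|}(1-\eta)^{-|I\cap X|}$. Hence the relative entropy satisfies
$$\mathrm{KL}(\omega_X\,\|\,\nu_X)\le\Big(\eta\ln\frac1\eta+\ln\frac1{1-\eta}\Big)\pi(X)\le0.008\,\pi(X).$$

By the chain rule and data processing, the left side is at least
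$$\sum_{s\in X}\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q_s)\,\|\,\mathrm{Ber}((1-\eta)\pi_s)\big).$$
For $q\le r$ we have $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(r))\ge(r-q)^2/(2r)$, so the divergence at a bad $s$ is at least $0.12\pi_s$. Thus every prefix satisfies
$$\sum_{s\in X}\pi_s\Pr[s\text{ is bad}]\le0.1\,\pi(X).$$
The sequence $p_s/\pi_s$ is a nonnegative combination of indicators of prefixes. Taking the same combination of these inequalities and using $\sum_sp_s=1$ gives (5).

**Step 3: planting $\tau$ in $I$.** Let $\xi_s=1$ if $s$ is bad, and $\xi_s=\mathbf 1[s\in I]/q_s$ otherwise. Given the earlier coordinates, $\xi_s$ has mean $1$ and second moment at most $2/\pi_s$. So $\prod_{s\in\tau}\xi_s$ has mean $1$ for each fixed $\tau$.

Use this product as a density to define a new joint law $\Pr^*$ of $(e,\tau,\omega)$. The law of $(e,\tau)$ is unchanged. Under $\Pr^*$, almost surely every member of $\tau$ is bad or lies in $I$. We show that few members are bad.

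Integrating out the factors with $t\ge s$ gives
$${\Pr}^*[s\in\tau,\ s\text{ bad}]=\mathbb E\big[\mathbf 1[s\text{ bad}]\,D_s\big],\qquad D_s=\mathbb E_\tau\Big[\mathbf 1[s\in\tau]\prod_{t\in\tau,\ t<s}\xi_t\Big].$$
Here $D_s$ is a function of $\omega$, and $\mathbb ED_s\le kp_s$ by (3).

To bound its variance, take an independent copy $\tau'$ of $\tau$, and let $J=\{t\in\tau\cap\tau':t<s\}$. Fix $\tau,\tau'$ and condition successively. The product of the two corresponding products has mean $1$ if $J=\emptyset$, and mean at most $\prod_{t\in J}2/\pi_t$ otherwise. Therefore, by (3) and (4),
$$
\begin{aligned}
\operatorname{Var}D_s&\le\mathbb E_\tau\Big[\mathbf 1[s\in\tau]\sum_{\emptyset\ne J\subseteq\tau\setminus\{s\}}\Pr[J\cup\{s\}\subseteq\tau']\prod_{t\in J}\frac2{\pi_t}\Big]\\
&\le kp_s\cdot2^k\cdot k^k\frac{p_s}\Gamma\Big(\frac2\rho\Big)^k=p_s^2.
\end{aligned}
$$
It follows that $\Pr^*[s\in\tau,\ s\text{ bad}]\le kp_s\Pr[s\text{ bad}]+p_s$. By (5), the expected number of bad members of $\tau$ under $\Pr^*$ is at most $0.1k+1\le0.15k$.

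Together with (3), this gives $\mathbb E^*|\tau\cap I|\ge0.75k$. Since $|\tau|\le k$, we have $|\tau\cap I|\ge k/2$ with $\Pr^*$-probability at least $1/2$. In that event $|e\cap W|\ge k/2$, so $T$ covers $e$. Hence
$${\Pr}^*[T\cap e\ne\emptyset]\ge1/2.\tag{6}$$

**Step 4: the contradiction.** We always have $\xi_s\le1+2\cdot\mathbf 1[s\in W]/\pi_s$, and $\xi_t\le1$ when $t\in T$. Fix $(e,\tau)$ and $t\in e$. Since the coordinates of $W$ are independent,
$$\mathbb E\Big[\mathbf 1[t\in T]\prod_{s\in\tau}\xi_s\Big]\le\mathbb E\Big[\mathbf 1[t\in W]\prod_{s\in\tau\setminus\{t\}}\Big(1+\frac{2\cdot\mathbf 1[s\in W]}{\pi_s}\Big)\Big]\le3^k\pi_t.$$
Summing over $t\in e$ and averaging gives $\Pr^*[T\cap e\ne\emptyset]\le3^k\rho M=1/4$. This contradicts (6). ∎

### 3.2 Repairing the sample

The repair has two fractional parts. The first may use new sets but does not depend on $y$. The second depends on $y$ but uses only sets that are already reserved.

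**Lemma 4.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1/2$ and $K=C\alpha^4(\alpha+\log(1/\varepsilon))$. For every vector $x$ there is a random vector $f^x$, and for every $y\le x$ there is a random vector $g^{x,y}$ supported on $R(x)$, such that*

1. *$\mathbb Ef^x\le\varepsilon x$ and $\mathbb Eg^{x,y}\le\varepsilon x$;*
2. *if $y(e)\ge1$ and $R(y)\cap e=\emptyset$, then $f^x(e)+g^{x,y}(e)\ge1$;*
3. *if $x(e)\ge1$ and $R(x)\cap e=\emptyset$, then $f^x(e)\ge1$.*

*Proof.* Take the neighborhoods of Lemma 3 with $M=2/\varepsilon$ and $\theta=c/8$. For $v\le x$, let $Z(v)$ consist of those $s$ for which some element $e$ has
$$v(e\cap N(s))\ge c\theta\quad\text{and}\quad R(v)\cap e\cap N(s)=\emptyset.$$
Put $\delta=\varepsilon\theta/(8K\Delta)$. We have $1/(c\theta)=O(\alpha^2)$ and $\log\Delta=O(\alpha(\alpha+\log(1/\varepsilon)))$. So for large $C$, Lemma 2 applies with $\beta=c\theta$ and gives
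$$\Pr[s\in Z(v)]\le\delta.\tag{7}$$

We also have
$$x(e)\le M\ \text{ and }\ R(v)\cap e=\emptyset\quad\Longrightarrow\quad v(e\setminus Z(v))<\theta.\tag{8}$$
Otherwise (2), applied to $v|_{e\setminus Z(v)}$, would give some $s\notin Z(v)$ with $v(e\cap N(s))\ge c\theta$. This contradicts the definition of $Z(v)$.

Let $N^-(s)=\{t:s\in N(t)\}$ and $x^{(s)}=x|_{N^-(s)}$. Note that $R(x^{(s)})=R(x)\cap N^-(s)$. Define
$$
f^x_t=\frac{\varepsilon x_t}2+\frac{4x_t}\theta\sum_{s\in N(t)}x_s\,\mathbf 1[t\in Z(x^{(s)})],\qquad
g^{x,y}_t=4\cdot\mathbf 1[t\in R(x)]\cdot x\big(N(t)\cap Z(y)\big).
$$

By (7), $\mathbb Ef^x_t\le(\varepsilon/2+4\Delta\delta/\theta)x_t\le\varepsilon x_t$. The event $s\in Z(y)$ is increasing in the variables $U$, and the event $t\in R(x)$ is decreasing. By Harris's inequality [7], such events are negatively correlated. Thus $\mathbb Eg^{x,y}_t\le4Kx_t\Delta\delta\le\varepsilon x_t$. This proves part 1.

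For part 2, the first term of $f^x$ suffices if $x(e)>M$. So assume $x(e)\le M$. By (8),
$$x(e\cap Z(y))\ge y(e\cap Z(y))\ge1-\theta\ge1/2.$$
Let $G=\{s\in e:x^{(s)}(e)\ge c/4\}$. We claim that $x(e\setminus G)<1/4$. If not, apply (2) to $v=x|_{e\setminus G}$. Its left side equals $\sum_sv_s\,v(N^-(s))$, so some $s\in e\setminus G$ has $v(N^-(s))\ge c/4$. This puts $s$ in $G$, a contradiction. Therefore $x(G\cap Z(y))\ge1/4$.

Exchanging the order of summation,
$$f^x(e)+g^{x,y}(e)\ge4\sum_{s\in G\cap Z(y)}x_s\Big(\big|R(x^{(s)})\cap e\big|+\frac1\theta\,x^{(s)}\big(e\cap Z(x^{(s)})\big)\Big).$$
Each bracket is at least $1$: if its first term vanishes, (8) gives $x^{(s)}(e\cap Z(x^{(s)}))\ge c/4-\theta=\theta$. This proves part 2.

For part 3, take $y=x$ and note that $g^{x,x}(e)=0$. ∎

We can now round the repair. Use Lemma 4 with $\varepsilon/(4\alpha)$ in place of $\varepsilon$. Given the variables $U$, apply Lemma 1(a) to $2f^x$ and to $2g^{x,y}$, obtaining families $F$ and $F_y$ with $F_y\subseteq R(x)$. Put
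$$R=R(x)\cup F,\qquad T_y=R(y)\cup F\cup F_y.$$
By part 2, $T_y$ covers every $e$ with $y(e)\ge1$. By part 1, each of $F$ and $F_y$ has marginals at most $\varepsilon x/2$. After increasing $K$ by one, we obtain the following.

**Theorem 5 (Nested rounding).** *Let the hereditary gap be at most $\alpha$, and let $0<\varepsilon\le1/2$. There is $K=O(\alpha^4(\alpha+\log(1/\varepsilon)))$ with the following property. For every vector $x$ there is a random $R\subseteq S$ with $\Pr[s\in R]\le Kx_s$ such that, for every $y\le x$, some random $T_y\subseteq R$ covers all elements with $y(e)\ge1$ and satisfies*
$$\Pr[s\in T_y]\le Ky_s+\varepsilon x_s\qquad\text{for all }s.$$

### 3.3 The approximation algorithm

The algorithm never computes the neighborhoods. It finds a repair by solving a second LP, which has no nesting constraints and can be rounded as in [13]. Let $K$ be as in Lemma 4 with $\varepsilon=1/\mu$.

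**(1)** Solve LP (1), obtaining $(x,y,z)$ of value $L$. Draw the variables $U_s$ and reserve $R(3x)$. For each scenario $A$, let $A'$ consist of the elements of $A$ not covered by $R(3y_A)$.

**(2)** Put $w'_s=(1-\sigma_s)w_s$ for $s\in R(3x)$, and $w'_s=\lambda_sw_s$ otherwise. Solve
$$\min\ w\cdot f+\sum_AP_A\,w'\cdot g_A\qquad\text{s.t.}\quad f(e)+g_A(e)\ge1\ \ \forall A,\ e\in A',\qquad f,g_A\ge0.$$
Let $L'$ be its value.

**(3)** Use the $\alpha$-rounding algorithm with weights $w$ to find a cover $F$ of $\{e:f(e)\ge1/2\}$. Reserve $F$ as well.

**(4)** When $A$ is revealed, use it with weights $w'$ to find a cover $F_A$ of $\{e:g_A(e)\ge1/2\}$. Buy $R(3y_A)\cup F\cup F_A$.

### 3.4 Analysis

The output is always feasible. Reserving $R(3x)$ and paying for $R(3y_A)$ costs at most $3KL$ in expectation. Given $U$, the expected cost of $F$ and $F_A$ is at most $2\alpha L'$. It remains to bound $\mathbb EL'$.

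Let $S_1=\{s:\sigma_s\ge1/\mu\}$ and $S_2=S\setminus S_1$. Then $\lambda_s\le\mu$ on $S_2$. Put $\bar x=3x|_{S_1}$, $\bar y_A=3y_A|_{S_1}$ and $\hat y_A=3y_A|_{S_2}$. Every $e\in A$ has mass at least $1$ under one of $\bar y_A$, $\hat y_A$ and $3z_A$. By parts 2 and 3 of Lemma 4,
$$f=f^{\bar x},\qquad g_A=g^{\bar x,\bar y_A}+f^{\hat y_A}+3z_A$$
is feasible in step (2). We bound its expected cost term by term.

- The vector $g^{\bar x,\bar y_A}$ is supported on $R(3x)$, where $w'\le w$. Together with $f^{\bar x}$ it costs at most $6\varepsilon\sum_{S_1}w_sx_s\le6\sum_{S_1}\sigma_sw_sx_s$.
- The vector $f^{\hat y_A}$ costs at most $3\varepsilon\sum_{S_2}\lambda_sw_sy_{A,s}\le3\sum_{S_2}w_sy_{A,s}$. As $y_A\le x$, this is at most $3\sum_{S_2}\big(\sigma_sw_sx_s+(1-\sigma_s)w_sy_{A,s}\big)$.
- The vector $3z_A$ costs at most $3\sum_s\lambda_sw_sz_{A,s}$.

Averaging over $A$ gives $\mathbb EL'\le6L$. The total expected cost is therefore at most $(3K+12\alpha)L$. If no rounding algorithm is given, cheapest covers can be used in steps (3) and (4) to bound the integrality gap. We have proved the following.

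**Theorem 6.** *If the set system has hereditary gap at most $\alpha$, then LP (1) has integrality gap $O(\alpha^4(\alpha+\log\mu))$. Given an $\alpha$-rounding algorithm and an explicit list of scenarios, a feasible solution whose expected cost is within this factor of the LP value can be found in randomized polynomial time.*

In particular, we obtain $O(\log\mu)$-approximations for totally unimodular matrices, balanced matrices and weighted disk cover.

## 4 The Logarithm Is Necessary

In this section $\sigma$ and $\lambda$ are uniform. Put $m=\lfloor\log_8\mu\rfloor$ and $H=8^m$, and assume $m\ge512$. Then $\lambda\ge H$ and $\sigma\le1/H$. We first build a system with hereditary gap $1$, and then combine copies of it.

### 4.1 The basic system

Take a complete binary tree of depth $m$, with leaves numbered from left to right. Order all nodes in preorder: a node, then its left subtree, then its right subtree. For an internal node $u$, let $d(u)$ be its depth and $r(u)$ the last leaf of its left subtree. For a leaf $b$, let $\Lambda(b)$ be the set of ancestors whose left subtree contains $b$.

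A *labeling* $\phi$ gives each internal node a bit and each leaf a number in $\{1,\dots,H\}$. Probabilities of sets of labelings refer to the uniform measure. A *$u$-block* is a set of labelings obtained by requiring $\phi_u=1$ and fixing the labels of all nodes after $u$. Any two blocks are nested or disjoint.

- **Sets.** For each internal node $u$ and each $u$-block $Q$ there is a set $(u,Q)$ of weight $2^{-d(u)}\Pr[Q]$. The total weight is $m/2$.
- **Elements.** These are the pairs $(\phi,b)$ such that $\phi_u=1$ for at least $m/4$ nodes $u\in\Lambda(b)$. The set $(u,Q)$ covers $(\phi,b)$ if and only if $\phi\in Q$ and $b\le r(u)$.
- **Scenarios.** For a leaf $b$ and $1\le h\le H$, the scenario $A_{b,h}$ consists of the elements $(\phi,b)$ with $\phi_b=h$.

Note that if $b\le r(u)$, then either $u\in\Lambda(b)$ or $u$ comes after $b$ in preorder.

**Lemma 7.** *The incidence matrix is totally balanced, and so the hereditary gap is $1$.*

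*Proof.* We must exclude distinct sets $(u_1,Q_1),\dots,(u_n,Q_n)$, with $n\ge3$, and elements $e_1,\dots,e_n$ such that $e_i$ is covered by exactly the $i$-th and $(i+1)$-st of these sets, cyclically. Suppose they exist, with $r(u_1)$ smallest.

Consecutive blocks intersect, and blocks are nested or disjoint. So some $Q_j$ with $j\ge2$ contains all of $Q_2,\dots,Q_n$. The element $e_1=(\phi,b)$ has $\phi\in Q_2\subseteq Q_j$ and $b\le r(u_1)\le r(u_j)$. Thus the $j$-th set covers it, and $j=2$. The same argument for $e_n$ gives $j=n$, a contradiction.

Submatrices of a totally balanced matrix are balanced, and the covering polyhedron of a balanced matrix is integral [6]. ∎

Let $x$ equal $4/m$ on every set. Let $y_{b,h}$ equal $4/m$ on the sets $(u,Q)$ such that $u\in\Lambda(b)$ and $Q$ fixes $\phi_b=h$, and zero elsewhere. Since $b$ comes after its ancestors, $y_{b,h}$ fractionally covers $A_{b,h}$. Also
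$$w\cdot x=2,\qquad w\cdot y_{b,h}=\frac4m\sum_{u\in\Lambda(b)}\frac{2^{-d(u)}}{2H}\le\frac1H.\tag{9}$$

### 4.2 Analysis

**Lemma 8.** *If the reserved family $R$ has weight at most $m/512$, then for at least $7/8$ of the pairs $(b,h)$, covering $A_{b,h}$ costs at least $m/H$ in the second stage.*

*Proof.* Given $\phi$, call an internal node $u$ *blocked* if $(u,Q)\in R$, where $Q$ is the $u$-block that agrees with $\phi$ after $u$. This depends only on the labels after $u$. Let $u$ *point left* if exactly one of the conditions "$\phi_u=1$" and "$u$ is blocked" holds, and point right otherwise. Follow the pointers from the root to a leaf $b(\phi)$.

Reveal a uniform labeling in reverse preorder. Each pointer is uniform given all labels revealed before it. So the pointers and the leaf labels are independent and uniform. Moreover, the pointers at the ancestors of $u$ are jointly independent of whether $u$ is blocked. This has three consequences.

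- The pair $(b(\phi),\phi_{b(\phi)})$ is uniform. It divides the labelings into $2^mH$ classes of equal measure.
- The number of left turns is binomial with parameters $m$ and $1/2$. By Chebyshev's inequality, it is below $3m/8$ with probability at most $16/m\le1/32$.
- The expected number of blocked nodes on the path is $\sum_u2^{-d(u)}\Pr[u\text{ is blocked}]=2w(R)$. So this number exceeds $m/8$ with probability at most $1/32$.

Call $\phi$ *exposed* if its path turns left at $m/4$ or more unblocked nodes. This has probability at least $15/16$. At a left turn, $\phi_u=1$ holds exactly when $u$ is unblocked. Hence for an exposed $\phi$, the pair $(\phi,b(\phi))$ is an element, and no reserved set $(u,Q)$ with $u\in\Lambda(b(\phi))$ covers it.

In at least $7/8$ of the classes $(b,h)$, at least half of the labelings are exposed. Fix such a class and let $\Phi$ be its set of exposed labelings, so that $\Pr[\Phi]\ge2^{-m-1}/H$. All the elements $(\phi,b)$ with $\phi\in\Phi$ belong to $A_{b,h}$. Consider a set $(u,Q)$ that covers some of them.

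- If $u\in\Lambda(b)$, the set is unreserved. It costs at least $\lambda2^{-m}\Pr[Q]\ge H2^{-m}\Pr[Q]$, and it covers a part of $\Phi$ of measure at most $\Pr[Q]$.
- Otherwise $u$ comes after $b$, so $Q$ does not fix $\phi_b$. The set costs at least $(1-\sigma)2^{-m}\Pr[Q]$, and it covers a part of $\Phi$ of measure at most $\Pr[Q]/H$.

In both cases the price per unit of measure is at least $H2^{-m-1}$. The total is at least $2^{-2m-2}=2^{m-2}/H\ge m/H$. ∎

### 4.3 Combining copies

Let $\alpha\ge1$ be an integer, and take $2\alpha$ disjoint copies of the sets. A new element consists of one basic element from each of $\alpha$ distinct copies. It is covered by any set that covers one of these components.

The hereditary gap is at most $\alpha$. Indeed, a fractional cover gives some component of each required element mass at least $1/\alpha$. We multiply it by $\alpha$ and apply Lemma 7 in each copy. For $\alpha=1$ the system is a disjoint union of two basic systems, so it is totally balanced.

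The new scenario $(b,h)$ consists of the elements all of whose components lie in $A_{b,h}$. With probability $\sigma H\le1$ a uniformly random $(b,h)$ occurs. Otherwise the scenario is empty. Using $x/\alpha$ and $y_{b,h}/\alpha$ in every copy, (9) bounds the LP value by
$$4\sigma+\sigma H\cdot\frac2H=6\sigma.$$

Now consider an integral solution. If it reserves weight more than $\alpha m/1024$, it costs at least $\sigma\alpha m/1024$. Otherwise at most $\alpha/2$ copies have reserved weight above $m/512$. By Lemma 8, the number of other copies in which $A_{b,h}$ can be covered for less than $m/H$ is at most $2\alpha/8$ on average over $(b,h)$.

A cover of the new scenario must cover all of $A_{b,h}$ in more than $\alpha$ copies, since uncovered elements in $\alpha$ copies would form an uncovered new element. So the expected second-stage cost is at least
$$\sigma H\Big(\alpha-\frac\alpha2-\frac\alpha4\Big)\frac mH=\frac{\sigma\alpha m}4.$$
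In either case the integrality gap is at least $\alpha m/6144$.

Finally, take $\sigma=1/\lambda=\varepsilon$. A nested rounding with parameters $K$ and $\varepsilon$, as in Theorem 5, would turn our fractional solution into an integral one of expected cost at most $(6K+4)\sigma$. Hence $6K+4\ge\alpha m/1024$. This gives the last theorem.

**Theorem 9.** *There is an absolute constant $\mu_0$ such that the following holds for every integer $\alpha\ge1$ and all uniform $\sigma,\lambda$ with $\mu\ge\mu_0$. Some instance with hereditary gap at most $\alpha$ has integrality gap $\Omega(\alpha\log\mu)$ in LP (1). For $\alpha=1$ its incidence matrix is totally balanced. Moreover, for $\varepsilon\le1/\mu_0$, Theorem 5 requires $K=\Omega(\alpha\log(1/\varepsilon))$.*

In particular, the term $\varepsilon x_s$ in Theorem 5 cannot be dropped if $K$ is to be independent of the set system, even for $\alpha=1$.

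## 5 Concluding Remarks

For covering problems with a fixed hereditary gap, recourse costs at most a factor of two in the integrality gap, while revocation costs $\Theta(\log\min\{\lambda,1/\sigma\})$ in the worst case.

Two questions remain. Our bounds differ in their dependence on $\alpha$, and we do not know whether $O(\alpha\log\mu)$ always holds. Also, Theorem 9 concerns LP (1) and is not a hardness result. It leaves open whether a stronger relaxation could turn every $O(1)$-rounding algorithm into an $O(1)$-approximation with revocation.
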